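# A Dichotomy for Cheeger-type Inequalities in High-order Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which high-order potentials on binary labels admit a Cheeger-type inequality. By this we mean a two-sided bound, independent of the number of vertices, between hyperedge expansion and some quantity computable in polynomial time. Assuming P ≠ NP, a finite family of potentials has such an inequality exactly when its zero sets are all closed under union and intersection, or are all closed under set difference. The first class consists of the submodular potentials, up to constant factors. The second goes beyond submodularity, and we prove a Cheeger-type inequality for it. For every other family, it is NP-hard to distinguish constant expansion from arbitrarily small expansion, even at bounded degree. We deduce a complete classification for inference with unary and high-order potentials around an arbitrary ground truth.

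## 1 Introduction

In structured prediction, a labeling of many objects is inferred from local evidence about small groups of them. With binary labels on a hypergraph $G=(V,E)$, the usual Markov random field formulation is
$$
\operatorname*{minimize}_{y\in\{0,1\}^V}\quad \sum_{e=(v_1,\dots,v_k)\in E} g_e(y_{v_1},\dots,y_{v_k}). \tag{1}
$$
The potentials $g_e\ge0$ may be unary, pairwise or of higher order.

Suppose that the true labeling has energy zero. Its *expansion* $\phi$ is the least energy that a wrong labeling pays per unit of degree-weighted Hamming error. Expansion controls the stability of inference. If all potentials take values in $[0,1]$ and $K$ of them are corrupted, then every energy changes by at most $K$, so every minimizer has error at most $2K/\phi$. Expansion also underlies the guarantees for random noise of Globerson et al. (2015) and Bello and Honorio (2019).

For graphs, Cheeger's inequality ties expansion to an eigenvalue (Alon and Milman, 1985; Alon, 1986). One can therefore certify that a given graph supports stable inference. Ke and Honorio (2023) asked for a corresponding theory for high-order inference. They found the existing hypergraph Laplacians unsuitable for their parity observations and proposed a tensor Laplacian instead. We ask for which potentials such a theory can exist.

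### 1.1 Expansion and Hypergraph Laplacians

Cheeger-type inequalities are known for the usual hypergraph cut (Chan et al., 2018), for submodular cut functions (Li and Milenkovic, 2018; Yoshida, 2019), and for directed graphs (Lau et al., 2023). Kamal and Bagchi (2026) give a recent version for non-uniform hypergraphs. Related inequalities hold for bipartiteness (Trevisan, 2012) and for small sets (Raghavendra et al., 2010; Bansal et al., 2014).

On the negative side, the Hodge Laplacian does not track coboundary expansion over $\mathbb F_2$ (Steenbergen et al., 2014; Gundert and Wagner, 2016). Such examples exclude one operator at a time.

**Problem 1 (Existence).** *For which potentials does some efficiently computable quantity satisfy a Cheeger-type inequality?*

### 1.2 Inference and Classes of Potentials

Classifications by the type of potential are known for several neighboring tasks. Creignou and Hébrard (1997) classified the problem of finding a nonconstant labeling of energy zero. Fulla et al. (2018) classified exact minimization over nonconstant labelings. Khanna et al. (2001) classified the approximability of Boolean constraint problems, and Veldt et al. (2022) studied hypergraph $s$–$t$ cuts with general splitting functions. Zwick (1998) and Barto and Kozik (2016) showed when a nearly satisfiable instance can be nearly satisfied efficiently.

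These results do not settle Problem 1. Expansion is a ratio, so a certificate must control error sets of every size at once. The boundary also turns out to be different: Horn and 2-SAT constraints can be nearly satisfied efficiently, but they have no Cheeger-type inequality.

In inference there is one more issue. The energy of an error set depends on the true labels, which need not be constant.

**Problem 2 (Ground truth).** *For which potentials in (1) can expansion be certified around an arbitrary true labeling?*

**Summary of contributions.**

- We solve Problem 1 for every finite family of potentials on binary labels (Theorem 3.6). There are exactly two tractable classes. For hypergraph cut functions, submodularity up to constant factors is necessary and sufficient.
- We prove a Cheeger-type inequality for the second, non-submodular class.
- Outside these classes, we prove hardness against a fixed constant expansion. If SAT has no subexponential algorithm, the gap is nearly polynomial.
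- We solve Problem 2 in the presence of unary potentials (Theorem 4.2). Here there are exactly four tractable classes.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $s_+=\max(s,0)$. Subsets are identified with their indicator vectors, and $\oplus$ denotes symmetric difference. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the family of potentials.

### 2.1 Potential and Hypergraph Definitions

Until Section 4 the true labeling is zero, and a labeling is identified with its set of errors.

**Definition 2.1 (Potential).** A *potential* of order $k$ is a function $w:2^{[k]}\to[0,\infty)$ with $w(\emptyset)=0$. Its *zero set* is $Z(w)=\{t:w(t)=0\}$. A finite family $\Gamma$ of potentials is *two-sided* if each member also vanishes on its full set $[k]$. Otherwise it is *anchored*. We write $m$ for the largest order in $\Gamma$.

**Definition 2.2 (Hypergraph).** A *$\Gamma$-hypergraph* has a set $V$ of $n\ge2$ vertices and a list $E$ of hyperedges. A hyperedge $e$ consists of a potential $w_e\in\Gamma$ and a tuple $(v_1,\dots,v_k)$ of vertices, which may repeat. The degree $d(v)\ge1$ counts the occurrences of $v$. For $S\subseteq V$, let
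$$
\operatorname{cut}(S)=\sum_{e\in E}w_e(\{i:v_i\in S\}),\qquad \operatorname{vol}(S)=\sum_{v\in S}d(v).
$$
A hyperedge is *violated* if its term is positive.

**Definition 2.3 (Hyperedge expansion).** For anchored $\Gamma$, let $\operatorname{size}(S)=\operatorname{vol}(S)$. For two-sided $\Gamma$, let $\operatorname{size}(S)=\min(\operatorname{vol}(S),\operatorname{vol}(V\setminus S))$. The *expansion* of $G$ is
$$
\phi(G)=\min_{\operatorname{size}(S)>0}\frac{\operatorname{cut}(S)}{\operatorname{size}(S)}.
$$

The two-sided case is the usual conductance, and corresponds to recovery up to a global flip. In both cases $\phi\lesssim1$. Since $\Gamma$ is finite, $\operatorname{cut}(S)$ is within constant factors of the number of violated hyperedges.

### 2.2 The Certification Task

**Definition 2.4 (Cheeger-type inequality).** A family $\Gamma$ *has a Cheeger-type inequality* if some polynomial-time computable $\lambda(G)\ge0$ satisfies
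$$
f_-(\lambda(G))\le\phi(G)\le f_+(\lambda(G))
$$
for all $\Gamma$-hypergraphs. Here $f_-$ and $f_+$ are fixed nondecreasing functions, with $f_-(s)>0$ for $s>0$ and $f_+(s)\to0$ as $s\to0$.

We treat the values of the linear and semidefinite programs below as computable. A nonzero expansion is at least inverse polynomial, so rounding these values down with exponentially small error affects only constants.

## 3 Structural Properties of Potentials and Cheeger-type Inequalities

This section introduces the two tractable classes and states the dichotomy. The longer proofs are in Appendices A and B.

### 3.1 Lattice and Subtractive Families

**Definition 3.1.** A family $\Gamma$ is a *lattice family* if every zero set is closed under union and intersection. It is *subtractive* if every zero set is closed under $(a,b)\mapsto a\setminus b$.

The zero sets of a subtractive family are closed under intersection, since $a\cap b=a\setminus(a\setminus b)$. If the family is also two-sided, they are closed under complement, so it is a lattice family.

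Part (a) of the next lemma is classical. The relations in part (b) are those that Fulla et al. (2018) call "essentially downsets".

**Lemma 3.2 (Local description).** Let $Z\subseteq2^{[k]}$ contain $\emptyset$.

(a) Suppose that $Z$ is closed under union and intersection. Call $i$ a *pin* if no member contains it. Call $(i,j)$ an *arc* if every member containing $i$ contains $j$. Then $t\in Z$ if and only if $t$ contains no pin and no arc leaves $t$.

(b) Suppose that $Z$ is closed under difference. Call $i,j$ *twins* if no member separates them. Call a set *forbidden* if no member contains it. Then $t\in Z$ if and only if $t$ separates no twins and contains no forbidden set.

*Proof.* Necessity is clear, and we may assume $t\neq\emptyset$.

(a) For each $i\in t$, the smallest member containing $i$ lies inside $t$. The union of these members is $t$.

(b) Choose $r\in Z$ containing $t$, and fix $j\in r\setminus t$. For each $i\in t$, some $s\in Z$ separates $i$ and $j$. One of $r\cap s$ and $r\setminus s$ then contains $j$ but not $i$. Intersecting over $i$ gives a member that contains $j$ and avoids $t$. Subtracting these members from $r$, for all $j$, leaves $t$. ∎

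Apply the lemma to every hyperedge. This gives a list of arcs and pins on $V$, or a list of twin pairs and forbidden sets. Let $\operatorname{cut}^\circ(S)$ count the listed objects that $S$ violates, and define $\phi^\circ$ using $\operatorname{cut}^\circ$ in place of $\operatorname{cut}$. Then $\phi^\circ\asymp\phi$, and each vertex $v$ belongs to at most $Cd(v)$ listed objects.

### 3.2 Convex Relaxations

**Definition 3.3 (The quantity $\lambda$).** The variables are scalars $p_v$ and vectors $\mathbf x_v\in\mathbb R^n$.

(a) For an anchored lattice family, $\lambda$ is the minimum of
$$
\sum_{\text{arcs }(u,v)}(p_u-p_v)_++\sum_{\text{pins }u}p_u
$$
subject to $p\ge0$ and $\sum_v d(v)p_v=1$.

(b) For a two-sided lattice family, $\lambda$ is the minimum of
$$
\sum_{\text{arcs }(u,v)}\big(\|\mathbf x_u-\mathbf x_v\|^2+p_u-p_v\big)_+
$$
subject to $0\le p\le2$, $\sum_v d(v)\mathbf x_v=0$ and $\sum_v d(v)\|\mathbf x_v\|^2=1$.

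(c) For an anchored subtractive family, $\lambda$ is the minimum of
$$
\sum_{\text{twins }\{u,v\}}\|\mathbf x_u-\mathbf x_v\|^2+\sum_{\text{forbidden }F}q_F
$$
subject to $\sum_v d(v)\|\mathbf x_v\|^2=1$, where
$$
q_F=\max_{u\in F}\Big(\|\mathbf x_u\|^2-\sum_{v\in F}\langle\mathbf x_u,\mathbf x_u-\mathbf x_v\rangle\Big)_+ .
$$

Each is a linear or semidefinite program in $p$ and the Gram matrix of the vectors.

**Theorem 3.4 (Cheeger-type inequalities).** In the three cases of Definition 3.3, respectively,
$$
\text{(a)}\ \ \phi\asymp\lambda,\qquad
\text{(b)}\ \ \lambda\lesssim\phi\lesssim\lambda^{1/3},\qquad
\text{(c)}\ \ \lambda\lesssim\phi\lesssim\sqrt{\lambda\log(\mathrm e+1/\lambda)}.
$$
In each case, $\phi$ can also be approximated within a factor $O(\log n)$ in polynomial time.

Parts (a) and (b) are included for completeness. Part (a) is the coarea formula. For (b), Lau et al. (2023) prove a sharper bound for directed graphs. Part (c) is the new inequality. Its rounding uses the Gaussian thresholding behind orthogonal separators (Chlamtac et al., 2006; Bansal et al., 2014).

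### 3.3 The Dichotomy

**Theorem 3.5 (Hardness).** Suppose that $\Gamma$ is neither a lattice family nor subtractive. There are constants $c,C,D>0$ and $\rho<1$ with the following property. Given a Boolean formula of length $L$ and an integer $J\ge1$, one can construct in time $L^{O(J)}$ a $\Gamma$-hypergraph $G$ such that:

- $G$ has at least $2^J$ vertices, all of degree at most $D$;
- if the formula is satisfiable, then $\phi(G)\le C\rho^J$;
- otherwise, $\phi(G)\ge c$.

The lower bound $c$ does not depend on $J$. This is what excludes every choice of $f_-$ and $f_+$.

**Theorem 3.6 (Dichotomy).** Assume P ≠ NP. A finite family of potentials has a Cheeger-type inequality if and only if it is a lattice family or is subtractive.

*Proof.* Sufficiency is Theorem 3.4. Suppose that some other family has such an inequality. Choose $s>0$ with $f_+(s)<c$, and then a constant $J$ with $C\rho^J<f_-(s)$. In Theorem 3.5, satisfiable formulas give $\lambda<s$ and unsatisfiable formulas give $\lambda>s$. This decides SAT in polynomial time. ∎

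**Corollary 3.7 (Nearly polynomial gap).** Suppose that, for some $\delta>0$, SAT cannot be solved in time $O(2^{L^\delta})$. For $\Gamma$ as in Theorem 3.5, there is $a>0$ such that no polynomial-time algorithm distinguishes $\phi\ge c$ from $\phi\le n^{-a/\log\log n}$.

*Proof.* Take $J=\lceil L^{\delta/2}\rceil$. Since $2^J\le n\le L^{O(J)}$, we have $\log n/\log\log n=O(J/\delta)$. Thus $C\rho^J\le n^{-a/\log\log n}$ for small $a$ and large $L$. A distinguisher would decide SAT in time $L^{O(J)}=O(2^{L^\delta})$. ∎

**Remark 3.8.** Under this hypothesis, allowing polylogarithmic losses in $n$ in Definition 2.4 adds no tractable families, provided the losses multiply a fixed power of $\lambda$. Allowing dependence on the maximum degree adds none either, since the hard instances have bounded degree.

**Remark 3.9.** Repeated vertices are allowed so that the class of $\Gamma$-hypergraphs is closed under merging vertices. Without this convention some potentials become degenerate. For example, if $w$ vanishes on all singletons, then hypergraphs without repetitions always have expansion zero. Corollary 5.3 removes repetitions for parity.

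## 4 Expansion around Arbitrary True Labels

We now return to (1). Let $\Delta$ be a finite family of functions $g:\{0,1\}^k\to[0,\infty)$, each with a nonempty zero set. We assume that $\Delta$ contains the two unary potentials $y$ and $1-y$. An instance may place them on any of its vertices.

**Definition 4.1 (Expansion around a ground truth).** An instance consists of a hypergraph $G$ with potentials in $\Delta$ and a labeling $y^*$ of energy zero. Let $\operatorname{cut}(S)$ be the energy of $y^*\oplus S$, and set
$$
\phi(G,y^*)=\min_{S\ne\emptyset}\frac{\operatorname{cut}(S)}{\operatorname{vol}(S)}.
$$
Cheeger-type inequalities are defined as before, with $(G,y^*)$ as the input.

A *negative clause* says that the labels in a given set are not all one. A *positive clause* says that they are not all zero.

**Theorem 4.2 (Classification for inference).** Assume P ≠ NP. Then $\Delta$ has a Cheeger-type inequality if and only if all its zero sets are conjunctions of constraints $y_i=0$, $y_i=1$, and constraints from a single one of these lists: 

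1. implications $y_i\le y_j$;
2. equalities $y_i=y_j$ and disequalities $y_i\ne y_j$;
3. equalities and negative clauses;
4. equalities and positive clauses.

The same list must serve for the whole family. In these cases, $\lambda^2\lesssim\phi\lesssim\lambda^{1/3}$ for a polynomial-time computable $\lambda$. In all other cases, the conclusion of Theorem 3.5 holds for $\phi(G,y^*)$.

The proof is in Appendix C.

**Remark 4.3.** The hardness concerns certifying expansion, and it holds even though $y^*$ is given. It does not say that recovery under random noise is hard. We also leave open larger label sets, and the optimal functions $f_\pm$ in the tractable cases.

## 5 Examples of Potentials with and without Cheeger-type Inequalities

Throughout this section we assume P ≠ NP. We start with the cut functions of spectral hypergraph theory.

**Corollary 5.1 (Submodularity is necessary).** A two-sided family has a Cheeger-type inequality if and only if each member is within constant factors of a nonnegative submodular function.

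*Proof.* By Theorem 3.6, the inequality exists exactly for lattice families. The zeros of a nonnegative submodular function are closed under union and intersection. Conversely, by Lemma 3.2(a), a potential in a two-sided lattice family has the same zeros as a directed cut function, which is submodular. ∎

Next we consider potentials that depend only on the number of errors in a hyperedge.

**Corollary 5.2 (Cardinality-based potentials).** Let $w(t)=h(|t|)$ have order $m$, and let $K=\{j:h(j)=0\}$. Then $\{w\}$ has a Cheeger-type inequality if and only if $K=\{0,m\}$, or $K=\{0,1,\dots,j\}$ for some $j$.

*Proof.* The listed zero sets are closed under difference. Conversely, suppose that $\{w\}$ is tractable, $j\in K$, and $0<j<m$. Closure under intersection gives $j-1\in K$. If $m\in K$, the family is a lattice family, and closure under union also gives $j+1\in K$. ∎

For instance, graph edges may be combined with potentials that charge a hyperedge only when it contains more than $j$ errors, where $1\le j<m$. These potentials are not submodular, and Theorem 3.4(c) applies to them.

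The parity observations of Ke and Honorio (2023) correspond to $w(t)=|t|\bmod2$.

**Corollary 5.3 (Parity).** For every even $m\ge4$ there are $c,D>0$ such that the following is NP-hard for every $\varepsilon>0$. Given a simple $m$-uniform hypergraph of maximum degree at most $D$, decide whether
$$
\min_{0<|S|\le n/2}\frac{|\{e:|e\cap S|\text{ is odd}\}|}{|S|}
$$
is at least $c$ or at most $\varepsilon$ (where $\varepsilon<c$).

*Proof.* The even sets are not closed under intersection, so Theorem 3.5 applies. Replace each vertex of its instance by $2m$ clones. Replace each hyperedge by a set of $m$ distinct clones of its entries. Add every $m$-subset of each clone class, and delete duplicate hyperedges.

A set violates a hyperedge inside a clone class exactly when it splits that class. Degrees are bounded, so deleting duplicates changes cuts by a bounded factor, and volume is comparable to cardinality. Lemma B.1 now applies, with $\xi$ equal to the number of split classes. ∎

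**Remark 5.4.** The inequality $\lambda_2(L)\ge\phi_{\mathcal G}^m$ of Ke and Honorio (2023) needs a normalization. For $m=2$ and the complete graph on an even number $n$ of vertices, its left side is at most $n$ and its right side is $n^2/4$. Their expansion is defined on $(m/2)$-subsets of vertices. Their eigenvalue minimizes a form on a sphere, a task that is NP-hard in general (Hillar and Lim, 2013). Corollary 5.3 shows that no efficiently computable replacement can track the number of hyperedges that detect a wrong labeling.

Finally, any local observation defines one potential for each possible outcome, whose zero set is the corresponding level set. By Theorem 4.2, OR tests can be combined with unary potentials and pairwise agreement potentials while keeping a Cheeger-type inequality. In order three, each of parity, majority, sum and the "all labels equal" test has none once unary potentials are present.

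## Appendix A. Proofs of the Cheeger-type Inequalities

It suffices to prove Theorem 3.4 for $\phi^\circ$.

*Proof of Theorem 3.4(a).* The point $p=\mathbf 1_S/\operatorname{vol}(S)$ has objective value $\operatorname{cut}^\circ(S)/\operatorname{vol}(S)$. For any feasible $p$, the objective equals $\int_0^\infty\operatorname{cut}^\circ(\{p>t\})\,dt$, while $\int_0^\infty\operatorname{vol}(\{p>t\})\,dt=1$. Hence $\lambda=\phi^\circ$. ∎

*Proof of Theorem 3.4(b).* There are no pins, since the family is two-sided. Given a proper nonempty $S$, put
$$
\beta=\frac{\operatorname{vol}(V)}{\operatorname{vol}(S)\operatorname{vol}(V\setminus S)}\le\frac2{\operatorname{size}(S)}.
$$
Take $p=\beta\mathbf 1_S$ and the one-dimensional vectors $\mathbf x_v=\sqrt\beta\,(\mathbf 1_S(v)-\operatorname{vol}(S)/\operatorname{vol}(V))$. This point is feasible and has value $2\beta\operatorname{cut}^\circ(S)$. Thus $\lambda\le4\phi^\circ$.

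Now take an optimal point. Let $p_0$ be a degree-weighted median of $p$, and let $\kappa=\sum_v d(v)|p_v-p_0|$. Integrating over the level sets of $p$ gives
$$
\phi^\circ\kappa\le\sum_{\text{arcs}}(p_u-p_v)_+\le\lambda.
$$
We also have
$$
\sum_{\text{arcs}}\|\mathbf x_u-\mathbf x_v\|^2\le\lambda+\sum_{\text{arcs}}|p_u-p_v|\le\lambda+C\kappa.
$$
So some coordinate of $\mathbf x$ is a nonzero function with weighted mean zero and Rayleigh quotient $R\le\lambda+C\kappa$.

The undirected graph of arcs has degrees at most $Cd(v)$. Cheeger's inequality for graphs therefore gives a proper nonempty set $S$ crossed by at most $C\sqrt R\operatorname{size}(S)$ arcs. Hence $(\phi^\circ)^2\lesssim\lambda+\kappa$. Multiplying by $\phi^\circ\lesssim1$ gives $(\phi^\circ)^3\lesssim\lambda$.

The $O(\log n)$ approximation is that of Leighton and Rao (1999) for directed sparsest cut with product demands $d(u)d(v)$. ∎

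*Proof of Theorem 3.4(c).* For $\mathbf x_v=\mathbf 1_S(v)$, the term $q_F$ is one if $F\subseteq S$ and zero otherwise. After normalization, this gives $\lambda\le\phi^\circ$.

**Rounding.** Take optimal vectors. Let $\bar{\mathbf x}_v=\mathbf x_v/\|\mathbf x_v\|$ when $\mathbf x_v\neq0$, and let $P=\max_v\|\mathbf x_v\|^2$. Fix $\tau\ge1$. Draw $t$ uniformly from $(0,P]$, and independently draw a standard Gaussian vector $\mathbf g$. Put
$$
S=\{v:\|\mathbf x_v\|^2\ge t,\ \langle\mathbf g,\bar{\mathbf x}_v\rangle\ge\tau\}.
$$
Let $Q$ be the Gaussian upper tail, and let $\alpha=Q(\tau)/P$. Then $\mathbb P(v\in S)=\alpha\|\mathbf x_v\|^2$, so $\mathbb E\operatorname{vol}(S)=\alpha$. We use two standard facts: $\mathrm e^{-\tau^2/2}\lesssim\tau Q(\tau)$, and $Q(s)\mathrm e^{s^2/2}$ is decreasing.

**Twins.** Suppose that $\|\mathbf x_u\|\ge\|\mathbf x_v\|>0$, and let $\vartheta$ be the angle between the two vectors. The projection of $\mathbf g$ to a plane containing them has length at least $\tau$ with probability $\mathrm e^{-\tau^2/2}$. At any such length, exactly one of the two Gaussian tests passes for at most a $\vartheta/\pi$ fraction of the directions. Therefore
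$$
\mathbb P(S\text{ separates }u,v)\le\alpha(\|\mathbf x_u\|^2-\|\mathbf x_v\|^2)+C\alpha\tau\|\mathbf x_v\|^2\|\bar{\mathbf x}_u-\bar{\mathbf x}_v\|.
$$
Since $\|\mathbf x_v\|\,\|\bar{\mathbf x}_u-\bar{\mathbf x}_v\|\le\|\mathbf x_u-\mathbf x_v\|$, the right side is at most
$$
C\alpha\tau\|\mathbf x_u-\mathbf x_v\|(\|\mathbf x_u\|+\|\mathbf x_v\|).
$$
This last bound also holds if $\mathbf x_v=0$. By Cauchy–Schwarz, the expected number of separated twin pairs is at most $C\alpha\tau\sqrt\lambda$.

**Forbidden sets.** Let $u\in F$ have the shortest vector. If $\mathbf x_u=0$, then $F\subseteq S$ is impossible.

Suppose first that $\|\bar{\mathbf x}_u-\bar{\mathbf x}_v\|^2\le1/m$ for all $v\in F$. Then $\langle\mathbf x_u,\mathbf x_u-\mathbf x_v\rangle\le\|\mathbf x_u\|^2/(2m)$ for each $v\in F$, so $q_F\ge\|\mathbf x_u\|^2/2$. Thus $\mathbb P(F\subseteq S)\le2\alpha q_F$.

Otherwise, some $v\in F$ has $\|\bar{\mathbf x}_u+\bar{\mathbf x}_v\|^2<4-1/m$. The event $F\subseteq S$ requires $\langle\mathbf g,\bar{\mathbf x}_u+\bar{\mathbf x}_v\rangle\ge2\tau$. Hence
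$$
\mathbb P(F\subseteq S)\le\frac{\|\mathbf x_u\|^2}{P}\,Q\Big(\frac{2\tau}{\sqrt{4-1/m}}\Big)\le\alpha\|\mathbf x_u\|^2\mathrm e^{-\tau^2/(8m)}.
$$

**Conclusion.** We have $\mathbb E\operatorname{cut}^\circ(S)\ge\phi^\circ\alpha$. Summing the bounds above gives
$$
\phi^\circ\lesssim\tau\sqrt\lambda+\lambda+\mathrm e^{-\tau^2/(8m)}.
$$
Take $\tau^2=8m\log(\mathrm e+1/\lambda)$ and use $\lambda\lesssim1$. If $\lambda=0$, let $\tau\to\infty$.

**Logarithmic approximation.** Fix a vertex $u_F$ in each forbidden set. Let $\Lambda$ be the minimum of
$$
\sum_{\text{twins}}\sigma(u,v)+\sum_F\Big(p_{u_F}-\sum_{v\in F}\sigma(u_F,v)\Big)_+
$$
over $p\ge0$ with $\sum_v d(v)p_v=1$, and pseudometrics $\sigma$ with $\sigma(u,v)\ge|p_u-p_v|$. This is a linear program, and normalized indicators give $\Lambda\le\phi^\circ$.

We use the decomposition theorem of Bartal (1996). An $n$-point pseudometric has a random partition into clusters of diameter at most $r$ that separates any $u,v$ with probability $O(\sigma(u,v)\log n/r)$. For each $t>0$, apply it to $V_t=\{v:t\le p_v\le2t\}$ with $r=t/(2m)$. Sum over clusters, take expectations, and integrate over $t$.

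- The volumes total $1/2$.
- A twin pair has exactly one end in $V_t$ for a set of $t$ of measure at most $\frac32\sigma(u,v)$. Separation inside $V_t$ contributes at most $\int_{p_u/2}^{p_u}C\sigma(u,v)\log n\,dt/t\lesssim\sigma(u,v)\log n$.
- A forbidden set contributes at most $p_{u_F}/2$. If it ever lies inside a cluster, then $\sum_{v\in F}\sigma(u_F,v)\le t/2\le p_{u_F}/2$. In that case its term in $\Lambda$ is at least $p_{u_F}/2$.

Hence $\phi^\circ\lesssim\Lambda\log n$. ∎

## Appendix B. Proof of Hardness

We first construct a gadget with a small constant gap. We then attach a copy of the gadget below each of its own vertices, and repeat $J$ times. Substituting an instance into itself is a classical way to amplify a gap; see Arora et al. (1997). Here we choose the weights so that mass grows from level to level on one side of the gap and decays on the other. The bounds for the separate levels then telescope, with no loss depending on $J$.

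We temporarily allow hyperedge weights, which multiply contributions to both cuts and degrees. The next lemma will be used for all local modifications.

**Lemma B.1 (Local replacement).** Let $G$ and $G'$ be two instances. Suppose that:

- every $S$ in $G$ has a lift $S'$ with $\operatorname{cut}'(S')\lesssim\operatorname{cut}(S)$ and $\operatorname{size}'(S')\gtrsim\operatorname{size}(S)$;
- for every $S'$ in $G'$, there are $S$ and $\xi\ge0$ with
$$
\xi\lesssim\operatorname{cut}'(S'),\qquad \operatorname{cut}(S)\lesssim\operatorname{cut}'(S')+\xi,\qquad \operatorname{size}'(S')\lesssim\operatorname{size}(S)+\xi.
$$

Then $\phi(G')\asymp\phi(G)$.

*Proof.* The lifts give $\phi(G')\lesssim\phi(G)$. Since $\phi(G)\lesssim1$, the second condition gives $\phi(G)\operatorname{size}'(S')\lesssim\operatorname{cut}(S)+\xi\lesssim\operatorname{cut}'(S')$. ∎

Our only source of hardness is the following consequence of the PCP theorem (Arora et al., 1998; Berman and Karpinski, 1999; Alimonti and Kann, 2000).

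**Fact B.2.** For a cubic graph, consider either the least fraction of vertices in a vertex cover, or the least fraction of edges left uncut by a bipartition. There is a rational $\gamma\in(0,1)$ such that, for each of these quantities, SAT reduces in polynomial time to the following problem. Given the graph and $\theta\in[0,1-\gamma]$, distinguish value at most $\theta$ (*Yes*) from value at least $\theta+\gamma$ (*No*).

Let $\ell$ be the number of vertices in the first problem, and the number of edges in the second. We may round $\theta$ down to a multiple of $1/\ell$. Put $\eta=\gamma/3$.

Let $\Gamma$ be neither a lattice family nor subtractive. It is enough to treat two cases.

- **Covering case.** Some zero set is not closed under intersection.
- **Packing case.** The family is anchored and all zero sets are closed under intersection. Some zero set is not closed under union, and some is not closed under difference.

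Indeed, the only other possibility is a two-sided family with a zero set that is not closed under union. Replace every $w(t)$ by $w([k]\setminus t)$. This preserves expansion and leads to the covering case.

### B.1 The Gadget

A *gadget* is an unweighted $\Gamma$-hypergraph with $O(\ell)$ hyperedges. It has a *parent* $x$ of degree $\asymp\ell$, a *hub* $o$, and a set $U$ of at least two *inner* vertices. Each $u\in U$ has degree $\asymp1$ and a mass $\mu(u)\asymp1/\ell$. The hub will play the role of the constant zero.

**Lemma B.3.** From an instance of the appropriate problem in Fact B.2, one can construct in polynomial time a gadget with the following properties. Here $A$ ranges over subsets of $U$.

In the covering case:

- *Yes:* some $A$ has $\operatorname{cut}(A\cup\{x\})=0$ and $\mu(A)\le1-\eta$.
- *No:* every $A$ has $\mu(A)+C\operatorname{cut}(A\cup\{x\})/\ell\ge1+\eta$.

In the packing case:

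- *Yes:* some $A$ has $\operatorname{cut}(A\cup\{x\})=0$ and $\mu(A)\ge1+\eta$.
- *No:* every $A$ has $\mu(A)\le1-\eta+C\operatorname{cut}(A\cup\{x\})/\ell$ and $\mu(A)\le C\operatorname{cut}(A)/\ell$.

*Proof.* **Covering case.** Choose $a,b\in Z(w)$ with $a\cap b\notin Z(w)$. The sets $a\cap b$, $a\setminus b$ and $b\setminus a$ are all nonempty. Let $T(s,u,v)$ be the hyperedge that places $s,u,v$ on these three sets of positions, and places $o$ on the rest.

With $o=0$, we regard $T$ as a ternary relation. It allows $000$, $110$ and $101$, and it forbids $100$. If it also forbids $111$, then with $x=1$ the hyperedge $T(x,u,\bar u)$ forces an auxiliary vertex $\bar u$ to be the negation of $u$. Use the first of the following cases that applies.

1. *$T$ allows $111$.* With $x=1$, the hyperedge $T(x,u,v)$ expresses $u\vee v$.
2. *$T$ forbids $011$.* For a new vertex $s$, the hyperedge $T(s,\bar u,\bar v)$ can be satisfied exactly when $u\vee v$ holds.
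3. *$T$ allows $001$ or $010$.* Then $T(\bar u,o,v)$ or $T(\bar u,v,o)$, respectively, expresses $u\vee v$.
4. *Otherwise, $T=\{000,011,101,110\}$.* For new vertices $s,t$ and $x=1$, the hyperedges $T(s,u,v)$ and $T(x,s,t)$ force $t=1$ exactly when $u=v$.

In cases 1–3, start from vertex cover. Impose $u\vee v$ on every edge, using one negation per graph vertex where needed. Call the graph vertices *main*. In case 4, start from the bipartition problem. Add the two hyperedges for every edge, and call the vertices $t$ *main*.

In all cases there are $\ell$ main vertices and at most $3\ell$ other inner vertices. A Yes instance has a labeling with $x=1$, no violations, and at most $\theta\ell$ main vertices equal to one. Each violated hyperedge affects at most three graph edges. In a No instance, a labeling with $x=1$ and $K$ violations therefore has at least $(\theta+\gamma)\ell-3K$ main vertices equal to one.

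Give each main vertex mass $1/(\ell(\theta+2\gamma/3))$. Give each other inner vertex $\gamma/9$ times this mass. In the Yes case,
$$
\mu(A)\le\frac{\theta+\gamma/3}{\theta+2\gamma/3}\le1-\eta.
$$
In the No case,
$$
\mu(A)\ge\frac{\theta+\gamma-3K/\ell}{\theta+2\gamma/3}\ge1+\eta-CK/\ell.
$$

**Packing case.** Choose $a,b\in Z(w)$ with $a\setminus b\notin Z(w)$. Replacing $b$ by $a\cap b$, we may assume $\emptyset\ne b\subsetneq a$. Let $I(x,u)$ place $x$ on $b$, place $u$ on $a\setminus b$, and place $o$ elsewhere. With $o=0$, it is violated exactly when $u=1$ and $x=0$.

Next choose $a',b'\in Z(w')$ with $a'\cup b'\notin Z(w')$. Let $N(x,u,v)$ place $x,u,v$ on $a'\cap b'$, $a'\setminus b'$ and $b'\setminus a'$, and place $o$ elsewhere. Recall that $a'\cap b'\in Z(w')$. With $x=1$ and $o=0$, this hyperedge is therefore violated exactly when $u=v=1$.

Start from vertex cover, and let $U$ be the vertex set of the graph. Add $I(x,u)$ for every vertex and $N(x,u,v)$ for every edge. Give each inner vertex mass $1/(\ell(1-\theta-\gamma/2))$.

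In the Yes case, take an independent set of size at least $(1-\theta)\ell$. In the No case, a set spanning $K$ edges has size at most $(1-\theta-\gamma)\ell+K$. If $x=0$, each $u\in A$ violates $I(x,u)$. These facts give the three stated bounds. ∎

### B.2 The Recursion

*Proof of Theorem 3.5.* Let $V_0=\{\mathrm{root}\}$, and let $V_{j+1}=V_j\times U$ for $0\le j<J$. Define masses by
$$
M(\mathrm{root})=1,\qquad M(x,u)=M(x)\mu(u).
$$
For each $x\in V_j$ with $j<J$, add a copy of the gadget with parent $x$ and inner vertices $\{x\}\times U$. Give its hyperedges weight $M(x)/\ell$. All copies share one hub $o$.

In the covering case, add $T(v,o,o)$ with weight $M(v)$ for every leaf $v\in V_J$. When $o=0$, this hyperedge is violated exactly when $v=1$.

In an anchored family, to *pin* a vertex means to place it on every position of a potential with $w([k])>0$. In the packing case, pin the root with weight one.

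In both cases, $d(v)\asymp M(v)$ for all $v\ne o$.

**Step 1: Yes instances.** Let $S$ consist of the root and all its descendants obtained by choosing only elements of $A$. No gadget copy is violated. Indeed, a copy whose parent is in $S$ carries the labeling from Lemma B.3, and every other copy carries the zero labeling.

In the covering case, $\operatorname{cut}(S)\lesssim\mu(A)^J\le(1-\eta)^J$ and $\operatorname{vol}(S)\gtrsim1$. In the packing case, $\operatorname{cut}(S)\lesssim1$ and $\operatorname{vol}(S)\gtrsim(1+\eta)^J$.

**Step 2: No instances, for sets avoiding the hub.** Let $o\notin S$ and put $s_j=M(S\cap V_j)$. Let $c_j$ be the contribution to $\operatorname{cut}(S)$ from the copies with parent in $V_j$.

In the covering case, apply Lemma B.3 at each $x\in S\cap V_j$, multiply by $M(x)$, and sum. This gives
$$
(1+\eta)s_j\le s_{j+1}+Cc_j\qquad(0\le j<J).
$$
The leaf hyperedges give $s_J\lesssim\operatorname{cut}(S)$. Summing over $j$ yields
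$$
\eta\sum_{j=0}^Js_j\le(1+\eta)s_J+C\sum_{j<J}c_j\lesssim\operatorname{cut}(S).
$$

In the packing case, apply Lemma B.3 at every $x\in V_j$, whether or not $x\in S$. This gives
$$
s_{j+1}\le(1-\eta)s_j+Cc_j\qquad(0\le j<J).
$$
The pin gives $s_0\lesssim\operatorname{cut}(S)$. Summing over $j$ yields
$$
\eta\sum_{j=0}^Js_j\le s_0+C\sum_{j<J}c_j\lesssim\operatorname{cut}(S).
$$

Thus, in both cases, with a constant independent of $J$,
$$
\operatorname{cut}(S)\gtrsim M(S)\asymp\operatorname{vol}(S)\qquad\text{whenever }o\notin S. \tag{2}
$$

**Step 3: Sets containing the hub.** We add hyperedges that are never violated when $o\notin S$, and that preserve $d(v)\asymp M(v)$ for $v\neq o$. Steps 1 and 2 remain valid.

If $\Gamma$ is anchored, pin $o$ with weight equal to the current total volume. Every set containing $o$ then has $\operatorname{cut}(S)\gtrsim\operatorname{vol}(V)$.

Suppose that $\Gamma$ is two-sided, so that we are in the covering case. Add a hyperedge of weight one with $o$ in every position. This ensures that the set in Step 1 has $\operatorname{size}(S)\gtrsim1$. There are now two possibilities.

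- If all zero sets are closed under complement, then $\operatorname{cut}(S)\asymp\operatorname{cut}(V\setminus S)$. For a set containing $o$, apply (2) to its complement.
- Otherwise, choose $t\in Z(w)$ with $[k]\setminus t\notin Z(w)$. For each $v\ne o$, add a hyperedge of weight $M(v)$ with $v$ on $t$ and $o$ elsewhere. It is violated exactly when $o\in S$ and $v\notin S$. Hence $o\in S$ implies $\operatorname{cut}(S)\gtrsim\operatorname{vol}(V\setminus S)$.

We now have a weighted instance with $\phi\lesssim(1+\eta)^{-J}$ in the Yes case and $\phi\gtrsim1$ in the No case.

**Step 4: Removing weights and large degrees.** The weights are at most $\ell^{O(J)}$ and have a common denominator of size $\ell^{O(J)}$. Scale them to integers and replace them by parallel hyperedges.

We next construct a *tie* between two vertices $u,v$. This is a hypergraph of constant size, possibly with one private vertex $o'$. Its cut is zero exactly when $u=v$ and $o'=0$.

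- If $\Gamma$ is two-sided, choose $t\notin Z(w)$. Place $u$ on $t$ and $v$ elsewhere, and add the same hyperedge with $u,v$ exchanged.
- If $\Gamma$ is anchored, pin $o'$ and use it as the hub. Take $T(u,v,o')$ and $T(v,u,o')$ in the covering case. Take $I(u,v)$ and $I(v,u)$ in the packing case.

Now use the expander replacement of Papadimitriou and Yannakakis (1991). Give each occurrence of a vertex $v$ its own copy. On these $d(v)$ copies, place a bounded-degree graph in which every set $X$ of at most half the vertices has at least $|X|$ outgoing edges. Such graphs can be constructed in polynomial time (Hoory et al., 2006). Put a tie on every edge.

Given a set $S'$ in the new hypergraph, define $S$ by a majority vote among the copies of each vertex. Let $\xi$ count the copies that disagree with their majority, together with the private vertices in $S'$. The ties give $\xi\lesssim\operatorname{cut}'(S')$. All new degrees are bounded, so the other two inequalities of Lemma B.1 also hold. A set $S$ lifts to the set of all copies of its vertices.

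Expansion is therefore preserved up to constant factors. This proves the theorem with $\rho=1/(1+\eta)$. ∎

## Appendix C. Proof of the Classification for Arbitrary True Labels

*Proof of Theorem 4.2.* We say that a vertex is *flipped* if it lies in $S$. Pinning a vertex now means adding the unary potential that vanishes at its true label.

**Tractable cases.** In case 2, the constraints on the flips $t=y\oplus y^*$ have the form $t_i=0$ or $t_i=t_j$. Theorem 3.4(a) applies. Case 4 follows from case 3 by exchanging the labels.

Consider cases 1 and 3. Let $V_b=\{v:y_v^*=b\}$, and let $\phi_b$ be the expansion over nonempty subsets of $V_b$. If one of these classes is empty, omit it below.

In case 1, the constraints on flips within either class are implications and pins. In case 3, they are equalities and forbidden sets. Theorem 3.4(a) or (c) thus gives computable numbers $\lambda_b$ with $\lambda_b\lesssim\phi_b\lesssim\lambda_b^{1/3}$.

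Write $S_b=S\cap V_b$. The zero sets of $\Delta$ are closed under intersection, and $(y^*\oplus S)\cap y^*=y^*\oplus S_1$. Hence every hyperedge satisfied after flipping $S$ is also satisfied after flipping $S_1$. Therefore
$$
\operatorname{cut}(S_1)\lesssim\operatorname{cut}(S),\qquad \operatorname{cut}(S_0)\le\operatorname{cut}(S)+C\operatorname{vol}(S_1).
$$
The first inequality gives $\phi_1\operatorname{vol}(S_1)\lesssim\operatorname{cut}(S)$. The second then gives $\phi_0\phi_1\operatorname{vol}(S_0)\lesssim\operatorname{cut}(S)$. Thus
$$
\phi_0\phi_1\lesssim\phi\le\min(\phi_0,\phi_1),
$$
and $\lambda=\min(\lambda_0,\lambda_1)$ satisfies $\lambda^2\lesssim\phi\lesssim\lambda^{1/3}$.

For the rest of the proof, suppose that none of cases 1–4 holds.

**Hardness when all zero sets are closed under intersection.** Each $g\in\Delta$ has a least zero $r$. Define $w_g(t)=g(r\oplus t)$ on subsets of the positions where $r_i=0$, omitting $g$ if there are no such positions. These potentials form an anchored family $\Gamma$.

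By Lemma 3.2, if $\Gamma$ were a lattice family then case 1 would hold. If it were subtractive, then case 3 would hold. So Theorem 3.5 applies to $\Gamma$.

Give all vertices of its hard instance true label zero. Replace each $w_g$ by $g$, filling the remaining positions with private pinned vertices of true label one. Lemma B.1 applies, with $\xi$ counting the flipped private vertices. The case where all zero sets are closed under union is symmetric.

**Hardness in the remaining case.** Now some zero set is not closed under intersection, and some is not closed under union. Let $\Gamma$ consist of all shifts $t\mapsto g(r\oplus t)$ with $g\in\Delta$ and $g(r)=0$. This family is anchored. We claim that it is neither subtractive nor a lattice family.

Let $Z$ be a zero set of $\Gamma$, and let $a,b\in Z$. Then $Z\oplus a$ is also a zero set of $\Gamma$, and it contains $a$ and $a\oplus b$.

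- If $\Gamma$ is subtractive, then $Z\oplus a$ contains $b\setminus a$. Hence $a\cup b\in Z$.
- If $\Gamma$ is a lattice family, then $Z\oplus a$ contains $a\cup b$. Hence $b\setminus a\in Z$.

Either way, $Z$ is closed under both union and difference. Its minimal nonempty members are then disjoint, and $Z$ consists of all their unions. This gives case 2, a contradiction. So Theorem 3.5 applies to $\Gamma$.

It remains to realize the shifts. Choose zeros $r,s$ of some $g\in\Delta$ such that $r\cap s$ is not a zero. Place a vertex $u$ of true label one on $r\setminus s$, and a vertex $v$ of true label zero on $s\setminus r$. Fill the other positions with private pinned vertices labeled according to $r$.

With the private vertices unflipped, this hyperedge is satisfied when both or neither of $u,v$ are flipped. It is violated when only $u$ is flipped. A failure of closure under union similarly gives a hyperedge that is violated when only $v$ is flipped. Together they form a tie between vertices of opposite true labels.

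Take a hard $\Gamma$-hypergraph and give its vertices true label zero. In a hyperedge with potential $g(r\oplus\cdot)$, replace each entry having $r_i=1$ by a new vertex of true label one, tied to that entry. Then use the potential $g$.

Degrees remain bounded. Lemma B.1 applies, with $\xi$ counting the flipped private vertices and the new vertices whose flip differs from that of their original entry. This gives the conclusion of Theorem 3.5. The argument for Theorem 3.6 then excludes a Cheeger-type inequality. ∎
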